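# Entropic Affinities: Sharp Perplexity Thresholds for Consistent Local Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic affinities are Gaussian weights whose width is tuned at each point until they have a given perplexity $K$, usually read as a number of neighbors. We test this reading by using the weights to average labels. For untruncated affinities on $N$ i.i.d. points in a fixed dimension $D$, we find exactly which perplexities give consistent classification and $L^2$ regression. Besides $K/N\to0$, the condition is $K\to\infty$ over all densities, $K\ge(\log N)^{1-o(1)}$ over all distributions of positive local dimension, and $K=N^{1-o(1)}$ over all distributions. We compute the worst-case limiting risk below the last two thresholds. For 1-Lipschitz regression on the unit cube with noise variance at most 1, the best perplexity has worst-case risk asymptotic to $(\max(D,2)\log\log N/\log N)^2$, whereas nearest neighbors converge polynomially. Calibrating the width by the order-2 Rényi entropy restores the nearest-neighbor conditions and, for $D\ge3$, the minimax rate.

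---

Many learning algorithms replace a value at a point by a weighted average over its neighbors, and leave the user to say how many neighbors there should be. For uniform weights on the $k$ nearest of $N$ points in $\mathbb R^D$, this choice is well understood. Stone (1977) showed that the average converges to the regression function for every distribution if $k\to\infty$ and $k/N\to0$. For $k=1$ the noise of a single label survives in the limit (Cover & Hart, 1967).

A widely used smooth alternative is due to Hinton & Roweis (2003). Given a point $\mathbf x$, index the data by increasing distance $d_1\le\dots\le d_N$ to $\mathbf x$, breaking ties by their original order, and put

$$p_n=\frac{e^{-\beta d_n^2}}{Z(\beta)},\qquad Z(\beta)=\sum_{n=1}^Ne^{-\beta d_n^2},\qquad H=-\sum_{n=1}^Np_n\log p_n. \tag{1}$$

The precision $\beta$ solves $H=\log K$ for a perplexity $1<K<N$. Vladymyrov & Carreira-Perpiñán (2013) named these weights *entropic affinities*, extended them from the data points to every $\mathbf x\in\mathbb R^D$, and gave bounds and fast algorithms for $\beta(\mathbf x)$.

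Later large-sample theory has concentrated on their use in t-SNE. Auffinger & Fletcher (2023) and Jeong & Wu (2024) take $K$ proportional to $N$. Murray & Pickarski (2024) find the limit of the rescaled bandwidth when $\log N\ll K\ll N$, for a uniformly continuous density bounded above and below. On real data, Mohebi et al. (2026) observe that a few neighbors often dominate the weights. To our knowledge, no distribution-free theory is available.

The extension to all of $\mathbb R^D$ suggests a direct test: *does perplexity $K$ average out noise as $K$ neighbors do?* Let $(X,Y)$ and $N$ training pairs be i.i.d., with $X\sim\mu$ and $\mathbb EY^2<\infty$. Write $f(\mathbf x)=\mathbb E[Y\mid X=\mathbf x]$ and define

$$\hat f(\mathbf x)=\sum_{n=1}^Np_n(\mathbf x)Y_n,\qquad R_N=\mathbb E\big(\hat f(X)-f(X)\big)^2 .$$

The estimate is *consistent* if $R_N\to0$. For $Y\in\{0,1\}$, the classifier $\mathbf 1\{\hat f>1/2\}$ is consistent if its error tends to the Bayes error. Throughout, $D$ is fixed and $K=K_N$ is deterministic.

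The answer depends on how many distance scales the data occupy. Section 1 bounds the weight of the first few neighbors in terms of this number. Section 2 gives the sharp thresholds, the risk below them and the best uniform rate. Section 3 analyzes two remedies. The longer proofs are in the supplementary material at the end.

## 1. Some bounds on entropic affinities

Let $T$ be the number of points at distance $d_1$. As $\beta$ grows, $H$ decreases from $\log N$ to $\log T$, so there is a unique root if $T<K$. Otherwise we set $\beta=\infty$, which gives uniform weights on those $T$ points. In all cases $p_n\le1/n$ and $H\ge\log K$. If $\beta<\infty$, then $p_1\ge e^{-H}=1/K$.

The variance of $\hat f$ is governed by $\|p\|^2=\sum_np_n^2$. With $h_k=p_1+\dots+p_k$,

$$p_1^2\le\|p\|^2\le\min\big(p_1,\ h_k^2+1/k\big). \tag{2}$$

Suppose a set of at most $a$ points, $0<a<N$, has total weight $h$. As in Fano's inequality, $\log K\le H\le\log2+h\log a+(1-h)\log N$, so

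$$h\le\frac{\log(2N/K)}{\log(N/a)}. \tag{3}$$

This leaves room for one neighbor to take a weight of about $1-\log K/\log N$.

Gaussian weights can reach this value. Put $\Delta_n^2=d_n^2-d_1^2$, assume $d_1<d_2$, and let $\tau=\Delta_m^2/\Delta_2^2\ge1$ for some $2\le m\le N$. Then $1/m\ge p_m=p_1(p_2/p_1)^\tau\ge p_2^\tau$. Since $\log K=H\ge(1-p_1)\log(1/p_2)$, we obtain

$$1-p_1\le\frac{\Delta_m^2}{\Delta_2^2}\,\frac{\log K}{\log m}. \tag{4}$$

Thus the nearest neighbor dominates when it stands in front of a crowd of almost equidistant points. This can happen at nearly all points of a dataset at once. In the progression $\varepsilon,\varepsilon^2,\varepsilon^3,\dots$ with small $\varepsilon$, each point sees the next one in front of all the later ones.

That example uses many scales, and the next result shows that it has to. Call an interval $(r,2r]$ with $r>0$ an *octave*.

**Theorem 1.1.** *Take any $N+1$ points in $\mathbb R^D$ and give each its entropic affinities over the other $N$. Fix $1\le k\le N$, $0<\theta<1$, $\lambda\ge1$ and a union $J$ of $S\ge1$ octaves, and let $C_\theta=(49D/\theta)^{D/2}$. Then all but at most $(N+1)/\lambda$ of the points with $d_k\in J$ satisfy*

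$$p_1\le\frac ek\qquad\text{or}\qquad 1-h_k\ge\frac{(1-\theta)\log K-\log(2k)}{\log(e\lambda kC_\theta S)}. \tag{5}$$

The proof is in supplement A. In effect, the number of octaves $S$ replaces the number of points $N$ in (3). A sample from a density occupies $O(1)$ octaves, apart from a small fraction of its points. A sample from a distribution of positive dimension occupies $O(\log N)$, and a general sample can occupy order $N$. These are the three thresholds below.

## 2. Consistency of entropic averages

### 2.1. Choice of the perplexity

Let $B(\mathbf x,r)$ be the closed ball. Call $\mu$ *regular* if there is $s>0$ such that, for $\mu$-almost every $\mathbf x$, the ratio $\mu(B(\mathbf x,r))/r^s$ stays bounded away from $0$ and $\infty$ as $r\to0$. The bounds may depend on $\mathbf x$. By Lebesgue's differentiation theorem, every distribution with a density is regular.

Say that $\mu$ has *positive dimension* if $\liminf_{r\to0}\log\mu(B(\mathbf x,r))/\log r>0$ for $\mu$-almost every $\mathbf x$.

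**Theorem 2.1.** *For each class of input distributions in the table, the following are equivalent:*

1. *The regression estimate is consistent whenever $\mu$ is in the class and $\mathbb EY^2<\infty$.*
2. *The classifier is consistent whenever $\mu$ is in the class and $Y\in\{0,1\}$.*
3. *$K/N\to0$ and the condition in the table holds.*

| Class of distributions on $\mathbb R^D$ | Condition |
|---|---|
| regular, or just those with a density | $K\to\infty$ |
| positive dimension | $\liminf\ \log K/\log\log N\ge1$ |
| all | $\log K/\log N\to1$ |

In particular, no power $K=N^\alpha$ with $0<\alpha<1$ is universally consistent, even on the real line, while $K=N/\log N$ is.

### 2.2. The risk below the thresholds

Let $V=\mathbb E(Y-f(X))^2$ be the noise level, and put

$$\alpha_N=\frac{\log K}{\log N},\qquad\gamma_N=\min\Big(1,\frac{\log K}{\log\log N}\Big).$$

**Theorem 2.2.** *Assume $K/N\to0$ and $\mathbb EY^2<\infty$.*

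*(a) For every $\mu$,*
$$R_N\le(1-\alpha_N)^2\,V+o(1).$$
*There is an atomless $\mu^*$ on $[0,1]^D$ for which equality holds as $N\to\infty$.*

*(b) For every $\mu$ of positive dimension,*
$$R_N\le(1-\gamma_N)^2\,V+o(1).$$
*There is a $\mu^\circ$ on $[0,1]^D$, with $\sup_{\mathbf x}\mu^\circ(B(\mathbf x,r))\le r^{D-o(1)}$ as $r\to0$, for which equality holds along a sequence $N_j\to\infty$.*

*The measures $\mu^*,\mu^\circ$ and the sequence $N_j$ depend neither on $K$ nor on the law of $Y$ given $X$.*

So the logarithmic threshold is already attained by a measure of full Hausdorff dimension. For classification, the worst-case error jumps at a critical exponent.

**Corollary 2.3.** *Let $Y$ be a measurable binary function of $X$, flipped independently with probability $0<\eta<1/2$. Assume $K/N\to0$ and $\alpha_N\to\alpha$.*

- *If $\alpha>\frac1{2(1-\eta)}$, the error tends to the Bayes error $\eta$ for every $\mu$.*
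- *If $\alpha<\frac1{2(1-\eta)}$ and $\mu=\mu^*$, the classifier agrees with the one-nearest-neighbor rule with probability tending to 1, and its error tends to $2\eta(1-\eta)$.*

On $\mu^*$, a perplexity of $\sqrt N$ therefore classifies like a single neighbor at every noise level.

### 2.3. The best uniform rate

Let $\mathcal L$ be the class of distributions with $X\in[0,1]^D$, a 1-Lipschitz $f$, and $\operatorname{Var}(Y\mid X)\le1$. Put $\bar D=\max(D,2)$. With a suitable $k$, the $k$-nearest-neighbor estimate has risk $O(N^{-2/(\bar D+2)})$ uniformly on $\mathcal L$ (Biau & Devroye, 2015). No perplexity comes close to this.

**Theorem 2.4.** *As $N\to\infty$,*

$$\inf_{1<K<N}\ \sup_{\mathcal L}R_N=(1+o(1))\Big(\frac{\bar D\log\log N}{\log N}\Big)^2,$$

*and $K=N/(\log N)^{\bar D}$ attains this value asymptotically.*

## 3. Two modifications

### 3.1. Sparse affinities

To save time, (1) is often applied to the $\kappa$ nearest points only, where $K<\kappa\le N$. This also changes the statistical behavior.

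**Theorem 3.1.** *For sparse affinities with $\kappa\to\infty$ and $K/N\to0$, Theorem 2.2(a) holds with $\alpha_N=\log K/\log\kappa$ and the same $\mu^*$. Under these assumptions, the regression estimate is therefore universally consistent if and only if $\log K/\log\kappa\to1$. If $\kappa\ge3K$ and $\kappa/N\to0$, then $\sup_{\mathcal L}R_N\ge(1-o(1))(\log3/\log N)^2$.*

The rule $\kappa=3K$ of van der Maaten (2014) thus restores consistency under Stone's conditions, but it cannot give a polynomial uniform rate.

### 3.2. Changing the entropy

Suppose instead that we keep all $N$ points and choose $\beta$ by

$$\|p\|^2=Z(2\beta)/Z(\beta)^2=1/K, \tag{6}$$

again with $\beta=\infty$ if $T\ge K$. This fixes the Rényi entropy of order 2, or equivalently the effective sample size of Kish (1965). The derivative of $\log\|p\|^2$ is $2(m_1(\beta)-m_1(2\beta))$, where $m_1=\sum_np_nd_n^2$ decreases in $\beta$. So (6) is still a monotone root-finding problem in one variable.

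**Theorem 3.2.** *With (6), the regression estimate and the classifier are universally consistent if and only if $K\to\infty$ and $K/N\to0$. For $D\ge3$,*

$$\sup_{\mathcal L}R_N\le1/K+C_D(K/N)^{2/D}.$$

*For $D\le2$, the same holds with second term $C_D(K/N)\log N$.*

For $D\ge3$, taking $K=N^{2/(D+2)}$ gives the minimax rate $N^{-2/(D+2)}$ (Stone, 1982).

## 4. Discussion

It is classical that a distribution can have a large entropy and a large atom. The question here was whether Gaussian weights take that shape at a typical point of a fixed distribution in a fixed dimension. Euclidean packing arguments, which make nearest neighbors universally consistent, exclude it only one octave at a time.

Several tools are borrowed. The counting step in Theorem 1.1 is a discrete form of the covering lemma of kernel regression (Devroye & Krzyżak, 1989). Maximal functions were used in distribution-free regression by Devroye (1981). The bias bound in Theorem 2.4 uses the variational description of entropic affinities by Van Assel et al. (2023). The factor $\log N$ in Murray & Pickarski (2024) serves uniform convergence of the bandwidth. Ours counts octaves and is not needed for densities.

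The extremal distributions are artificial, and we do not claim that real data resemble them. The constant $C_\theta$ grows quickly with $D$, so our bounds do not cover growing dimension. There, kernel weights can concentrate by another mechanism, related to the random energy model (Zavatone-Veth & Pehlevan, 2024). Our results concern averaging and make no claim about the quality of embeddings.

## 5. Conclusion

A perplexity averages out noise as a number of neighbors does once it is large compared with the number of distance scales in the data. This gives sharp thresholds at $1$, $\log N$ and $N$ for the three classes studied, and a logarithmic worst-case rate. Truncating to a multiple of $K$ neighbors repairs consistency. Calibrating $\sum_np_n^2$ also restores a polynomial rate, with the same kernel and a root-finding problem of the same kind.

---

# Supplementary material

For random data, weights and distances are those of the query $X$. We write $o_P(1)$ for a term tending to zero in probability, and $C_D,c_D$ for positive constants depending only on $D$.

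## A. Proof of Theorem 1.1

For a point with $d_k>0$, put $u_n=d_n^2/d_k^2$ and $G=\sum_ne^{-\theta u_n}$.

*Entropy bound.* Suppose $p_1>e/k$. Since $p_k\le1/k$, we have $\beta d_k^2\ge\log(p_1/p_k)>1$. Hence $p_n\le e^{-\beta\Delta_n^2}\le e^{1-u_n}$. The bound $p_n\le e^{1-u_n}$ also holds if $\beta=\infty$. Therefore $\sum_np_n^\theta\le eG$.

Let $w=1-h_k$. Jensen's inequality, applied to the nonzero weights, gives

$$\sum_{n\le k}p_n\log\frac1{p_n}\le h_k\log\frac k{h_k},\qquad (1-\theta)\sum_{n>k}p_n\log\frac1{p_n}=\sum_{n>k}p_n\log p_n^{\theta-1}\le w\log\frac{eG}{w}.$$

Adding these and using $H\ge\log K$,

$$(1-\theta)\log K\le\log(2k)+(1-h_k)\log(eG). \tag{7}$$

*Counting.* Fix an octave $(r,2r]$ and tile $\mathbb R^D$ by cubes of side $r/\sqrt D$. A cube has diameter $r$, so it contains at most $k$ points with $d_k>r$. For any $\mathbf y$, factorizing over coordinates gives

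$$\sum_{\text{cubes }A}\ \sup_{\mathbf x\in A}e^{-\theta\|\mathbf x-\mathbf y\|^2/4r^2}\le\Big(3+2\sum_{j\ge1}e^{-\theta j^2/4D}\Big)^D\le\Big(3+\sqrt{4\pi D/\theta}\Big)^D\le C_\theta .$$

Summing over the $N+1$ data points $\mathbf y$,

$$\sum_{\text{points with }d_k\in(r,2r]}G\le(N+1)\,kC_\theta. \tag{8}$$

So at most $(N+1)/\lambda$ points with $d_k\in J$ have $G>\lambda kC_\theta S$. For the others, (7) gives (5). ∎

## B. Reduction to the weights

This section uses only the Gaussian form (1), the bound $H\ge\log K$, and the bound $p_1\ge1/K$ for $\beta<\infty$. Put $v(\mathbf x)=\operatorname{Var}(Y\mid X=\mathbf x)$.

**Lemma B.1.** *If $K/N\to0$, then $\sum_np_n|g(X_n)-g(X)|\to0$ in $L^2$ for every $\mu$ and every $g\in L^2(\mu)$. Consequently*

$$R_N=\mathbb E\big[v(X)\|p\|^2\big]+o(1). \tag{9}$$

*Proof.* For a Radon measure $\nu$ on $\mathbb R^D$, let $M_\nu g(\mathbf x)$ be the supremum of the $\nu$-averages of $|g|$ over closed balls centered at $\mathbf x$. The Besicovitch maximal inequality states that $\int(M_\nu g)^2d\nu\le C_D\int g^2d\nu$ (Mattila, 1995, Theorem 2.19).

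Let $\nu$ be the counting measure of $X,X_1,\dots,X_N$, with multiplicity. The weights are a nonincreasing function of distance, so $p$ is a mixture of uniform distributions on the training points in balls around $X$. Adding $X$ to such a ball at most doubles its count. Hence $\sum_np_n|g(X_n)|\le2M_\nu g(X)$. The $N+1$ points are exchangeable before sorting, so

$$\mathbb E\Big(\sum_np_n|g(X_n)|\Big)^2\le\frac4{N+1}\,\mathbb E\!\int(M_\nu g)^2d\nu\le4C_D\,\mathbb Eg(X)^2. \tag{10}$$

By (10) and density, we may assume that $g$ is continuous with compact support. It then suffices to show that, for $\mathbf x$ in the support of $\mu$ and $\delta>0$, the weight outside $B(\mathbf x,\delta)$ is $o_P(1)$.

Let $a=\mu(B(\mathbf x,\delta/2))/2>0$. With probability tending to 1, at least $aN$ points lie within $\delta/2$ of $\mathbf x$. On this event the outside weight is zero if $\beta=\infty$. Otherwise put $z=e^{-\beta\delta^2/4}$, so that $Z\ge aNz$. From $1/K\le p_1\le1/Z$ we get $z\le K/(aN)\to0$. The outside weight is at most $Nz^4/Z\le z^3/a\to0$. This proves the first claim.

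Conditioning on the inputs gives

$$R_N=\mathbb E\Big(\sum_np_n\big(f(X_n)-f(X)\big)\Big)^2+\mathbb E\sum_np_n^2\,v(X_n). \tag{11}$$

The first term tends to zero. For the second, take $g=\sqrt v\in L^2(\mu)$. By the triangle inequality, $(\sum_np_n^2g(X_n)^2)^{1/2}$ differs from $g(X)\|p\|$ by at most $\sum_np_n|g(X_n)-g(X)|$, which tends to zero in $L^2$. ∎

The excess error of the classifier is at most $2\sqrt{R_N}$ (Devroye et al., 1996, Theorem 2.2). So, by (2) and (9), the conditions $K/N\to0$ and $p_1=o_P(1)$ imply both kinds of consistency. The converse also holds.

**Lemma B.2.** *If $\mu$ is atomless and the classifier is consistent for every binary $Y$, then $K/N\to0$ and $p_1=o_P(1)$.*

*Proof.* Suppose $K\ge cN$ along a subsequence, with $c>0$. Choose $0<\varepsilon<1$ with $\log(2/c)/\log(1/\varepsilon)\le1/4$. Take a set $A$ with $\mu(A)=\varepsilon/2$, and let $Y=\mathbf 1_A(X)$. With probability tending to 1, at most $\varepsilon N$ training points lie in $A$. Then (3) gives $\hat f\le1/4$ everywhere. The error tends to $\varepsilon/2$ along the subsequence, although the Bayes error is zero.

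Next suppose $\mathbb P(p_1\ge\delta)\ge\delta>0$ along a subsequence. Let $Y$ be independent of $X$ with mean $\eta=1/2-\delta/16$. Condition on inputs with $p_1\ge\delta$. Then $U=\hat f(X)-\eta$ has mean zero and variance $s^2\ge3\delta^2/16$. The fourth cumulant of $Y$ is negative, so $\mathbb EU^4\le3s^4$. Hölder's inequality gives

$$\mathbb EU_+=\tfrac12\mathbb E|U|\ge s/(2\sqrt3)\ge\delta/8.$$

The Paley–Zygmund inequality for $U_+$ now gives $\mathbb P(U>\delta/16)\ge1/48$. So the classifier predicts the less likely label with unconditional probability at least $\delta/48$ along the subsequence, and is inconsistent. ∎

## C. Upper bounds on the weights

**Lemma C.1.**

*(a) Always, $\|p\|^2\le(1-\alpha_N)^2+o(1)$.*

*(b) If $\mu$ has positive dimension, then $\|p\|^2\le(1-\gamma_N)^2+o_P(1)$.*

*(c) If $\mu$ is regular and $K\to\infty$, then $p_1=o_P(1)$.*

*Proof.* Part (a) follows from (2) and (3) with $a=k=\lceil\log N\rceil$.

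For the other parts fix $k,\theta,\lambda$ and $L>1$. Let $J_N=(N^{-L},1]$ in (b), and $J_N=(L^{-1}N^{-1/s},LN^{-1/s}]$ in (c). Given $X=\mathbf x$, the number of points in $B(\mathbf x,r)$ is binomial with mean $N\mu(B(\mathbf x,r))$.

Let first $N\to\infty$ and then $L\to\infty$. For almost every $\mathbf x$, this mean tends to $0$ at the left end of $J_N$ and to $\infty$ at the right end. By Fatou's lemma and dominated convergence,

$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(d_k\notin J_N)=0 .$$

Cover $J_N$ by $S$ octaves. By exchangeability and Theorem 1.1, (5) holds at $X$ with probability at least $1-\mathbb P(d_k\notin J_N)-1/\lambda$.

In (c), $S$ is bounded and $K\to\infty$, so the second alternative in (5) is eventually impossible. Thus $p_1\le e/k$ on this event.

In (b), $S=\lceil L\log_2N\rceil$, so the second alternative gives $1-h_k\ge(1-\theta)\gamma_N-o(1)$. By (2), either alternative gives

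$$\|p\|^2\le(1-\gamma_N+\theta)^2+e/k+o(1).$$

Finally let $L,\lambda\to\infty$, and then $k\to\infty$ and $\theta\to0$. ∎

## D. The extremal distributions

Let $Q$ be a closed cube with center $\mathbf c$ and side $\ell$. Its $i$th *tooth* $Q_i$ is the closed cube with center $\mathbf c+\ell4^{-i}\mathbf e_1$ and side $\ell4^{-i-1}/\sqrt D$. The teeth are disjoint and lie in the interior of $Q$. We call $Q$ a *comb with $t$ teeth* if $\mu(Q_i)=\mu(Q)/t>0$ for $i=1,\dots,t$.

**Lemma D.1.** *Let $Q$ be a comb with $t$ teeth and let $M=N\mu(Q)$. Take an integer $b\ge1$ and $0<\delta<1/2$ with $\delta M\ge2$. Given $X\in Q$, with probability at least*

$$1-2\delta-\frac2{\delta M}-\frac{(b+1)M+2}{t},$$

*we have $d_1<d_2$ and $\Delta_m^2/\Delta_2^2\le(1-3\cdot4^{-b})^{-1}$ for all $2\le m\le\lceil\delta M\rceil$.*

*Proof.* Let $X\in Q_i$, so that $i$ is uniform on $\{1,\dots,t\}$. Call a training point *inner* if it lies in a tooth $Q_j$ with $j>i$. Let $j_1\le j_2\le\cdots$ be the tooth indices of the inner points. We discard four events.

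1. We have $i=1$ or $t-i<2\delta t$. This has probability at most $2\delta+2/t$.
2. Some training point lies in $Q_i$. This has probability at most $M/t$.
3. There are fewer than $\delta M$ inner points. Outside event 1, their number given $i$ is binomial with mean at least $2\delta M$. Chebyshev's inequality bounds the probability by $2/(\delta M)$.
4. We have $j_2-j_1<b$. Then some training point lies in one of the $b$ teeth starting at the first inner tooth occupied by the other training points. Condition on those others and sum over the $N$ points. The probability is at most $bM/t$.

Rescale so that $\mathbf c=0$ and $\ell=1$. Every point of $Q_j$ has the form $4^{-j}(\mathbf e_1+\mathbf a)$ with $\|\mathbf a\|\le1/8$.

A training point $\mathbf y$ that is not inner lies outside $Q$ or in a tooth $Q_j$ with $j<i$. In both cases $\|\mathbf y\|>2\|X\|$, so $\|X-\mathbf y\|>\|X\|$.

For an inner point $\mathbf y\in Q_j$, we have $|4^{i+j}X\cdot\mathbf y-1|\le17/64$ and $4^{i+j}\|\mathbf y\|^2\le81/256$. Therefore

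$$\phi(\mathbf y):=\|X\|^2-\|X-\mathbf y\|^2=2X\cdot\mathbf y-\|\mathbf y\|^2\in[4^{-i-j},\,3\cdot4^{-i-j}].$$

So the inner points are nearer to $X$ than all others. Let $\phi_1$ be the value of $\phi$ at the point in $Q_{j_1}$. Every other inner point has $0<\phi\le3\cdot4^{-b}\phi_1$. Hence $\Delta_2^2\ge(1-3\cdot4^{-b})\phi_1>0$, and $\Delta_m^2\le\phi_1$ for $m\le\lceil\delta M\rceil$. ∎

Take $\delta=1/\log M$ and $b=\lceil\sqrt{t/M}\rceil$, and apply (4). Uniformly over combs as $\min(M,t/M)\to\infty$, with conditional probability $1-o(1)$,

$$1-p_1\le(1+o(1))\frac{\log K}{\log M}. \tag{12}$$

**Lemma D.2.** *There is an atomless $\mu^*$ on $[0,1]^D$ such that, for every sequence $K$, $p_1=1-\alpha_N+o_P(1)$ and $\sum_{n\ge2}p_n^2=o_P(1)$.*

*Proof.* We build a tree of cubes $Q^1=[0,1]^D,Q^2,\dots$, numbered breadth first. The root has mass 1. Make $Q^j$ a comb whose teeth, its children, have mass $2^{-j!}$ each. The number of teeth is an integer at least 2, since for $j\ge2$ the mass of $Q^j$ is $2^{-i!}$ for some $i<j$.

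Diameters and masses tend to zero along branches, so this defines an atomless probability measure $\mu^*$. Each mass value occurs finitely often, so $\mu^*(Q^j)\to0$.

Fix $0<\varepsilon<1$. The cubes of mass greater than $N^{-\varepsilon}$ whose teeth have mass at most $N^{-\varepsilon}$ partition the support. Let $j_0$ be the smallest index among them. Then $j_0!\ge\varepsilon\log_2N$, so $j_0\to\infty$ and $\mathbb P(X\in Q^{j_0})\to0$.

For large $N$, every other cube $Q^j$ of the partition has $j!\ge(j_0+1)\varepsilon\log_2N\ge2\log_2N$. For these cubes,

$$M\ge N^{1-\varepsilon},\qquad t/M=2^{j!}/N\ge N.$$

By (12), $1-p_1\le\alpha_N/(1-\varepsilon)+o_P(1)$. Since $\varepsilon$ is arbitrary, $p_1\ge1-\alpha_N-o_P(1)$. Lemma C.1(a) then gives both claims. ∎

**Lemma D.3.** *Every infinite set of positive integers contains a sequence $N_j\to\infty$ for which there is a $\mu^\circ$ on $[0,1]^D$ with the following properties. First, $\sup_{\mathbf x}\mu^\circ(B(\mathbf x,r))\le r^{D-o(1)}$. Second, for every sequence $K$, $p_1\ge1-\gamma_N-o_P(1)$ along $N_j$.*

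*Proof.* Stage $j$ starts from finitely many disjoint cubes of equal mass $w$, and stage 1 starts from $[0,1]^D$. For a large $N_j$ in the given set, put

$$L=\log N_j,\qquad q=\big\lceil(wN_j\log^2L/L)^{1/D}\big\rceil,\qquad t=\lceil L/\log L\rceil .$$

Cut each cube into $q^D$ congruent subcubes of equal mass, and make each subcube a comb with $t$ teeth. The teeth are the starting cubes of the next stage. This defines $\mu^\circ$.

Let $\mu_j$ spread the mass of each stage-$j$ tooth uniformly over it, and let $F_j$ be its largest density, with $F_0=1$. Then $F_j\le F_{j-1}(4^{t+1}\sqrt D)^D$. The subcubes of stage $j$ have diameter at most $\rho_j=\sqrt D/q$. Put $\rho_0=1$.

As $N_j\to\infty$ with the earlier stages fixed, $M=wN_j/q^D\sim L/\log^2L$ and $t=o(\log q)$. We can therefore choose $N_j>N_{j-1}$ so that

$$\min(M,t/M)\ge j,\qquad\log M\ge(1-1/j)\log L,\qquad\rho_j<\rho_{j-1}/2,\qquad F_j\le\rho_j^{-1/j}.$$

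The bound on $p_1$ now follows from (12).

The measures $\mu^\circ$ and $\mu_j$ give the same mass to each subcube of stage $j+1$. So for $\rho_{j+1}\le r<\rho_j$,

$$\mu^\circ(B(\mathbf x,r))\le\mu_j(B(\mathbf x,2r))\le F_j(4r)^D\le4^Dr^{D-1/j}.\qquad∎$$

## E. Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

*Theorem 2.2.* Insert Lemmas C.1, D.2 and D.3 into (9). The $o_P(1)$ terms contribute $o(1)$ because $\|p\|\le1$ and $v(X)$ is integrable. ∎

*Theorem 2.1.* Statement 3 implies statement 1 by (2), (9) and Lemma C.1. Statement 1 implies statement 2 by the bound $2\sqrt{R_N}$ on the excess error.

Assume statement 2. The uniform distribution on $[0,1]^D$ belongs to every class and has $p_1\ge1/K$ almost surely. So Lemma B.2 gives $K/N\to0$ and $K\to\infty$. For the class of all distributions, Lemmas B.2 and D.2 give $\alpha_N\to1$. For positive dimension, suppose $\gamma_N\le1-\varepsilon$ on an infinite set. Lemma D.3 applied to that set contradicts Lemma B.2. Hence $\gamma_N\to1$. ∎

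*Corollary 2.3.* Let $c$ be the binary function, and let $\xi_n$ indicate that the $n$th label is flipped. By Lemma B.1 with $g=c$, the points with $c(X_n)\ne c(X)$ have total weight $o_P(1)$. So the weight voting for $c(X)$ is $W=\sum_np_n(1-\xi_n)+o_P(1)$.

For $k=\lceil\log N\rceil$, the sum over $n>k$ has conditional mean $(1-h_k)(1-\eta)$ and variance at most $1/k$. By (3), $W\ge\alpha(1-\eta)-o_P(1)$. This proves the first claim.

On $\mu^*$, Lemma D.2 gives

$$W=(1-\alpha)(1-\xi_1)+\alpha(1-\eta)+o_P(1).$$

If $\alpha(1-\eta)<1/2$, the main term is above $1/2$ for $\xi_1=0$ and below it for $\xi_1=1$. Also $p_1\to1-\alpha>0$ in probability, which forces $\mathbb P(c(X_1)=c(X))\to1$. So the classifier returns $Y_1$ with probability tending to 1, and its error tends to $2\eta(1-\eta)$. ∎

## F. Proof of Theorem 2.4

We first recall a standard estimate (Biau & Devroye, 2015). Around each of $N+1$ points in $[0,1]^D$, draw the open ball of radius $d_k/2$. No location lies in $k+1$ of these balls, since the center of the largest would then have $k$ other points closer than its $d_k$. Comparing volumes and using exchangeability gives the first bound in

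$$\mathbb Ed_k^D\le C_D\,k/N,\qquad\mathbb Ed_k^2\le C_D(k/N)^{2/\bar D}. \tag{13}$$

The second follows from Jensen's inequality if $D\ge2$, and from $d_k\le1$ if $D=1$.

*Upper bound.* For finite $\beta$, the vector $p$ minimizes $\beta\sum_nq_nd_n^2-H(q)$ over probability vectors $q$. The uniform vector on the $\lceil K\rceil$ nearest points has entropy at least $H(p)$. Hence $\sum_np_nd_n^2\le d_{\lceil K\rceil}^2$, which also holds for $\beta=\infty$. By (11), (13), (2) and (3), for any $1\le k<N$,

$$\sup_{\mathcal L}R_N\le C_D(K/N)^{2/\bar D}+\Big(\frac{\log(2N/K)}{\log(N/k)}\Big)^2+\frac1k .$$

Take $K=N/(\log N)^{\bar D}$ and $k=\lceil\log^2N\rceil$. The middle term has the stated asymptotics, and the other two are $O(\log^{-2}N)$.

*Lower bound.* Fix $0<\varepsilon<1$ and put $A=N/K$.

Suppose first that $A\ge(\log N)^{\bar D-\varepsilon}$. Make $[0,1]^D$ a comb with $t=N^3$ teeth and a uniform density on each tooth. Let $Y$ be an independent random sign. Apply Lemma D.1 with $b=N$ and $\delta=1/\log\log N$, and then (4). With probability $1-o(1)$, uniformly in $K$,

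$$p_1\ge\frac{\log A+\log\delta}{\log(\delta N)}-O(4^{-N})\ge(\bar D-\varepsilon-o(1))\frac{\log\log N}{\log N}.$$

Since $R_N\ge\mathbb Ep_1^2$, this gives the bound with $\bar D-\varepsilon$ in place of $\bar D$.

Suppose now that $A<(\log N)^{\bar D-\varepsilon}$. If $X$ falls on an atom of mass at most $1/(8A)$, then with probability at least $1/2$ that atom holds at most $K/4$ training points. By (3), their total weight $h$ then satisfies $1-h\ge\log2/\log(4A)$.

- For $D=1$, put mass $1/(8A)$ at $0$ and the rest at $1$, and take $Y=X$. The error at $X=0$ is $1-h$.
- For $D\ge2$, let $\mu$ be uniform on $\{1/q,2/q,\dots,1\}^D$ with $q=\lceil(8A)^{1/D}\rceil$. Take $Y=f(X)$, where $f=\pm1/(2q)$ with independent random signs on the grid. Every such $f$ extends to a 1-Lipschitz function. Averaged over the signs, the squared error is at least $(1-h)^2/(4q^2)$.

In both cases, for large $N$,

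$$\sup_{\mathcal L}R_N\ge\frac{c_DA^{-2/\bar D}}{\log^2(4A)}\ge(\log N)^{-2+\varepsilon/\bar D},$$

which eventually exceeds the claimed rate. Letting $\varepsilon\to0$ completes the proof. ∎

## G. Proofs for Section 3

*Theorem 3.1.* We first check Lemma B.1. The sparse weights are a mixture of uniform distributions on balls and the uniform distribution on the $\kappa$ nearest points. The latter needs separate treatment because it may split a tie.

Stone's lemma (Stone, 1977) states that $\mathbb E\,\kappa^{-1}\sum_{n\le\kappa}u(X_n)\le C_D\,\mathbb Eu(X)$ for measurable $u\ge0$. Stone shares weight equally among tied points, which gives the same expectation by symmetry. Taking $u=g^2$ and using Jensen's inequality shows that (10) still holds, with a larger constant. In the locality argument, the outside weight is zero if $\kappa\le aN$, and the proof is unchanged otherwise. So (9) holds.

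Inequality (3) holds with $\kappa$ in place of $N$. Taking $k=\lceil\log\kappa\rceil$ in (2) gives the upper bound on the risk. For equality, repeat the proof of Lemma D.2, using (4) with $m=\min(\kappa,\lceil\delta M\rceil)$. This $m$ satisfies $\log m\ge(1-\varepsilon-o(1))\log\kappa$.

For the last claim, use the comb and labels of supplement F, with $b=N$, $\delta=\max(\kappa/N,N^{-1/2})$ and $m=\kappa$. With probability $1-o(1)$,

$$p_1\ge\frac{\log(\kappa/K)}{\log\kappa}-O(4^{-N})\ge(1-o(1))\frac{\log3}{\log N}.\qquad∎$$

*Theorem 3.2.* Under (6) we have $\|p\|^2\le1/K$, and so $H\ge-\log\|p\|^2\ge\log K$. If $\beta<\infty$, then $p_1\ge\|p\|^2=1/K$. Thus supplement B applies. Sufficiency follows from (9), and necessity from Lemma B.2 for the uniform distribution.

On $\mathcal L$, (11) gives $R_N\le1/K+\mathbb E\sum_np_nd_n^2$. Put $k=\lceil eK\rceil$. If $k>N$, the claimed bounds follow from $d_n^2\le D$, so assume $k\le N$. The event $\beta=\infty$ contributes at most $\mathbb Ed_k^2$, which (13) controls. From now on we work on the event $\beta<\infty$, where

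$$\beta d_k^2\ge\log(p_1/p_k)\ge\log(k/K)\ge1 .$$

We have $\beta\sum_np_n\Delta_n^2=H+\log p_1\le\log N$. Hence $\sum_np_nd_n^2\le(1+\log N)d_k^2$, and (13) settles the case $D\le2$.

For $D\ge3$, use $u_n$ and $G$ from supplement A with $\theta=1/2$. For $n>k$ we have $p_n\le e^{1-u_n}/k$. By Jensen's inequality,

$$\Big(\sum_np_nu_n\Big)^4\le\sum_np_nu_n^4\le1+CG/k$$

for an absolute constant $C$. By (8) and exchangeability, $\mathbb E[G/k;\ d_k\in(r,2r]]\le C_D$. Put $\rho=(k/N)^{1/D}$. Hölder's inequality, Markov's inequality and (13) give

$$\mathbb E\Big[\sum_np_nd_n^2;\ d_k\in(r,2r]\Big]\le C_D\,r^2\,\mathbb P(d_k>r)^{3/4}\le C_D\,r^2\min(1,\rho/r)^{3D/4}.$$

Since $3D/4>2$, the sum over $r=2^j$, $j\in\mathbb Z$, is at most $C_D\rho^2$. As $k\le4K$, this is the required bound. ∎
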